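# Short Proofs of Generalized Thresholding and Bounded Shrinkage for Posterior Medians under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location parameter is observed with symmetric log-concave noise. Its prior mixes an atom at zero with the two halves of a symmetric unimodal density, and the halves may have different weights. Zhang, Zhang and Wells (2008) found exactly which weights make the posterior median a generalized shrinkage and thresholding estimator. For those weights they also proved bounded shrinkage, provided the tail of the prior density decays at a smaller exponential rate than that of the noise. This article gives short, self-contained proofs of both theorems. The first reduces to the single condition that the estimate is zero when the observation is zero. The second follows from one translation inequality between two posterior distributions. That inequality replaces all asymptotic analysis of the marginal density and gives an explicit constant.

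**Keywords:** Asymmetric prior, bounded shrinkage, log-concavity, posterior median, sparsity, thresholding.

## 1 Introduction

A prior with an atom at zero can turn the posterior median into a thresholding rule, as Abramovich et al. (1998) showed in wavelet regression. Johnstone and Silverman (2004) built an adaptive estimator of sparse sequences on this fact. Their risk bounds use three structural properties of the median: it shrinks the observation, it vanishes on an interval, and its shrinkage exceeds the threshold by at most a constant. Bochkina and Sapatinas (2005) studied these properties for wider families of symmetric priors and noise distributions.

Each property concerns one coordinate at a time, so it is enough to consider a single observation $y$ with

$$y-\mu\sim\varphi(\cdot),\qquad \varphi \text{ a symmetric log-concave density.}\tag{1.1}$$

Zhang, Zhang and Wells (2008; journal version 2010), abbreviated ZZW below, allowed positive and negative values of $\mu$ to have different prior weights. Their Theorem 2.1 characterizes the weights for which shrinkage and thresholding survive. Their Theorem 2.2 adds bounded shrinkage under tail conditions. Zhang and Bhattacharya (2017) stated related properties for Gaussian noise when the asymmetry comes from shifting the prior density.

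The 2008 report proves its first theorem through two lemmas and four propositions, one of which rests on an argument of Johnstone and Silverman. For the second it establishes a four-part lemma, mainly on the tail and logarithmic derivative of a marginal density, and then bounds two posterior odds separately.

Here both theorems are obtained from two lemmas of a few lines each. Lemma 4.1 is the classical monotonicity of posteriors under a monotone likelihood ratio (Karlin and Rubin, 1956; Milgrom, 1981). Combined with a reflection about $y$, which ZZW also use, it gives the first theorem. Lemma 4.2, the translation inequality, is the new ingredient and gives the second. No result from the cited papers is assumed.

## 2 Generalized Shrinkage and Thresholding

### 2.1 Definitions

The words increasing and decreasing are meant in the weak sense. Let $-\infty\le\tau_-\le0\le\tau_+\le\infty$. The following notions are due to ZZW.

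**Definition 2.1.** A rule $\delta(y,\tau_-,\tau_+)$ is a *generalized shrinkage estimator* if it is increasing in $y$, satisfies $|\delta(y,\tau_-,\tau_+)|\le|y|$ for every $y$, and is an odd function of $y$ whenever $\tau_-=-\tau_+$.

**Definition 2.2.** Such a rule is a *generalized thresholding estimator* if, in addition, it vanishes exactly when $\tau_-\le y\le\tau_+$.

### 2.2 The Posterior Median

Let $\gamma$ be a symmetric unimodal density, and put $\gamma_+=2\gamma1_{[0,\infty)}$ and $\gamma_-=2\gamma1_{(-\infty,0]}$. For nonnegative weights with $w_0+w_-+w_+=1$, the prior is

$$\pi(du)=w_0\,\delta_0(du)+w_-\gamma_-(u)\,du+w_+\gamma_+(u)\,du.\tag{2.1}$$

Write the unnormalized and normalized posteriors as

$$Q_y(A)=\int_A\varphi(y-u)\,\pi(du),\qquad P_y(A)=Q_y(A)/Q_y(\mathbb R).$$

With $g_\pm(y)=\int\varphi(y-u)\gamma_\pm(u)\,du$, the measure $Q_y$ gives masses $w_-g_-(y)$, $w_0\varphi(y)$ and $w_+g_+(y)$ to $(-\infty,0)$, $\{0\}$ and $(0,\infty)$.

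The estimator $\hat\mu(y)=\hat\mu(y;w_-,w_+)$ is the median of $P_y$. Its thresholds $\tau_-$ and $\tau_+$ are the infimum and supremum of its zero set.

We take $\varphi>0$ everywhere. This is implicit in the statement of ZZW, because with $w_0=1$ the posterior exists at $y$ only if $\varphi(y)>0$. Section 4.3 treats the remaining case. Finally, set

$$a=\frac{\varphi(0)}{g_+(0)+\varphi(0)},$$

$$\mathcal S(a)=\{(w_-,w_+)\in[0,1]^2:\ (2a-1)w_-+w_+\le a,\ \ w_-+(2a-1)w_+\le a\}.$$

**Theorem 2.1.** *Under (1.1) and (2.1), the following are equivalent: (i) $\hat\mu$ is a generalized thresholding estimator; (ii) $\hat\mu$ is a generalized shrinkage estimator; (iii) $\hat\mu(0)=0$; (iv) $(w_-,w_+)\in\mathcal S(a)$.*

**Theorem 2.2.** *Under (1.1) and (2.1), suppose there are constants $0<\Lambda<\rho$ and $M>0$ such that*

$$\varphi(t)e^{\rho t}\text{ is decreasing on }[M,\infty),\qquad \sup_{u>M}\Big|\frac{d}{du}\log\gamma_+(u)\Big|\le\Lambda.\tag{2.2}$$

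*Define constants, free of the weights, by*

$$\kappa=\frac{1}{g_+(M)}\int_M^\infty\varphi(M-u)\gamma_+(u)\,du>0,\qquad c=M+\frac{\log(4/\kappa)}{\rho-\Lambda}.$$

*Then, for every $(w_-,w_+)\in\mathcal S(a)$,*

$$y-\hat\mu(y)\le\tau_++c\quad(y\ge0),\qquad \hat\mu(y)-y\le-\tau_-+c\quad(y\le0).\tag{2.3}$$

*Moreover, $\tau_+$ is finite if $w_+>0$, and $\tau_-$ is finite if $w_->0$.*

Remark 1: ZZW assume the first condition in (2.2) for all sufficiently large $t$. This is the same hypothesis, since $M$ may be enlarged.

Remark 2: The proof of Theorem 2.1 shows that finite thresholds satisfy

$$P_{\tau_+}(\mu>0)=\tfrac12,\qquad P_{\tau_-}(\mu<0)=\tfrac12.\tag{2.4}$$

ZZW use these equations to define the thresholds in their Theorem 2.2. The proof of (2.3) below applies to any solutions with $\tau_-\le0\le\tau_+$.

Remark 3: Neither smoothness nor boundedness of $\gamma$ is needed near the origin.

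## 3 Illustrations of the Theorems

### 3.1 Infinite Thresholds

Theorem 2.1 has to allow infinite thresholds. If $w_+=0$, the median is never positive. Positive weights do not remove this possibility. Take $\varphi(t)=e^{-|t|}/2$ and $\gamma$ uniform on $[-1,1]$, so that $g_\pm\le e\varphi$. When $e(w_-+w_+)<w_0$, the atom carries more than half of every posterior, and $\hat\mu\equiv0$.

### 3.2 A Laplace Prior with Gaussian Noise

Let $\varphi$ be standard normal with distribution function $\Phi$, and let $\gamma(u)=\frac\lambda2e^{-\lambda|u|}$. Then (2.2) holds with $\Lambda=\lambda$ and $\rho=M=\lambda+1$. Given $y=M$ and $\mu>0$, the posterior is $N(1,1)$ restricted to $(0,\infty)$. Hence

$$\kappa=\frac{\Phi(-\lambda)}{\Phi(1)},\qquad c=\lambda+1+\log\frac{4\Phi(1)}{\Phi(-\lambda)}.$$

For $\lambda=1/2$ this gives $c<3.9$.

## 4 Proofs of the Theorems

The support of $P_y$ is an interval, so its median is unique. Consequently, for every $m$,

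$$\hat\mu(y)\le m\iff P_y(\mu>m)\le\tfrac12,\qquad \hat\mu(y)\ge m\iff P_y(\mu<m)\le\tfrac12.\tag{4.1}$$

The symmetry of $\varphi$ and $\gamma$ gives

$$g_\pm(-y)=g_\mp(y),\qquad \hat\mu(-y;w_-,w_+)=-\hat\mu(y;w_+,w_-).\tag{4.2}$$

Exchanging the weights preserves $\mathcal S(a)$, so bounds on $\hat\mu(y)$ need only be proved for $y\ge0$.

### 4.1 Proof of Theorem 2.1

**Lemma 4.1.** *Let $\pi$ be any prior, let $H$ be $(m,\infty)$ or $[m,\infty)$, and let $x\le y$. Then*

$$Q_x(H)\,Q_y(H^c)\le Q_x(H^c)\,Q_y(H),\qquad\text{and hence}\qquad P_x(H)\le P_y(H).$$

*Proof.* If $v<u$, the points $x-v$ and $y-u$ lie between $x-u$ and $y-v$, and the two pairs have the same sum. By log-concavity,

$$\varphi(x-u)\varphi(y-v)\le\varphi(x-v)\varphi(y-u).$$

Integrate over $u\in H$ and $v\in H^c$ with respect to $\pi$. □

*Proof of Theorem 2.1.* The implications (i) ⇒ (ii) ⇒ (iii) are immediate from the definitions. By (4.1) with $m=0$,

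$$\hat\mu(y)=0\iff|w_+g_+(y)-w_-g_-(y)|\le w_0\varphi(y).\tag{4.3}$$

Since $g_+(0)=g_-(0)$, condition (iii) therefore says

$$|w_+-w_-|\,g_-(0)\le w_0\varphi(0).\tag{4.4}$$

Equivalently, $(1-a)|w_+-w_-|\le a(1-w_--w_+)$, which is the pair of inequalities defining $\mathcal S(a)$. Thus (iii) ⇔ (iv). It remains to derive (i) from (4.4).

*Monotonicity.* By Lemma 4.1 and (4.1), $\hat\mu$ is increasing. In particular, $\hat\mu(y)\ge\hat\mu(0)=0$ for $y\ge0$.

*Shrinkage.* Let $y\ge0$. Lemma 4.1, applied to the prior $(\delta_0+\gamma_-)/2$ with $H=[0,\infty)$ and $x=0$, gives $\varphi(0)g_-(y)\le g_-(0)\varphi(y)$. With (4.4), this yields

$$w_+g_-(y)\le w_-g_-(y)+w_0\varphi(y)=Q_y((-\infty,0]).$$

For $u>y$, the reflection $v=2y-u$ has $\varphi(y-v)=\varphi(y-u)$. It also has $|v|\le u$, so $\gamma(v)\ge\gamma(u)$. Therefore

$$Q_y((y,\infty))\le2w_+\int_{-\infty}^y\varphi(y-v)\gamma(v)\,dv=Q_y((0,y])+w_+g_-(y)\le Q_y((-\infty,y]).$$

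By (4.1), $\hat\mu(y)\le y$.

*Thresholds.* A positive log-concave density is continuous and bounded, so $g_\pm$ are continuous as well. The zero set of $\hat\mu$ is thus closed by (4.3). It contains $0$ and is an interval by monotonicity, so it equals $\{y:\tau_-\le y\le\tau_+\}$. If $\tau_+$ is finite, then $P_y(\mu>0)$ is at most $1/2$ at $\tau_+$ and exceeds $1/2$ to its right. Continuity gives the first equation in (2.4), and the second is its mirror image.

*Oddness.* Suppose $\tau_+=-\tau_-=\tau$. If $\tau=\infty$, then $\hat\mu\equiv0$. Otherwise (2.4) and (4.2) give

$$w_+g_+(\tau)-w_-g_-(\tau)=w_0\varphi(\tau)=w_-g_+(\tau)-w_+g_-(\tau).$$

Hence $(w_+-w_-)\{g_+(\tau)+g_-(\tau)\}=0$. So $w_+=w_-$, and $\hat\mu$ is odd by (4.2). □

### 4.2 Proof of Theorem 2.2

Move the observation a distance $s$ to the right. Parameter values left far behind lose likelihood at rate at least $\rho$. Values in the right tail that move along with the observation keep their likelihood, and lose prior density at rate at most $\Lambda$. The next lemma compares the two losses.

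**Lemma 4.2.** *Under (2.1) and (2.2), for all weights, all $x\in\mathbb R$ and all $s\ge0$,*

$$P_{x+s}(\mu\le x-M)\;P_x(\mu>M)\le e^{-(\rho-\Lambda)s}.$$

*Proof.* For $u\le x-M$ we have $\varphi(x+s-u)\le e^{-\rho s}\varphi(x-u)$, so

$$Q_{x+s}((-\infty,x-M])\le e^{-\rho s}\,Q_x(\mathbb R).$$

For $u>M$ we have $\gamma_+(u)\le e^{\Lambda s}\gamma_+(u+s)$. The substitution $v=u+s$ then gives

$$Q_x((M,\infty))\le e^{\Lambda s}w_+\int_{M+s}^\infty\varphi(x+s-v)\gamma_+(v)\,dv\le e^{\Lambda s}\,Q_{x+s}(\mathbb R).$$

Multiply the two inequalities and divide by $Q_x(\mathbb R)\,Q_{x+s}(\mathbb R)$. □

*Proof of Theorem 2.2.* For $0\le y\le\tau_++c$, the bound (2.3) follows from $\hat\mu(y)\ge0$.

For $y>\tau_++c$, put $s=c-M$ and $x=y-s$, so that $x>\tau_++M$. Since $x>\tau_+$, Lemma 4.1 and (2.4) give $P_x(\mu>0)\ge1/2$. Since $x>M$, Lemma 4.1 for the prior $\gamma_+$ gives $P_x(\mu>M\mid\mu>0)\ge\kappa$. Hence $P_x(\mu>M)\ge\kappa/2$, and Lemma 4.2 yields

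$$P_y(\mu\le y-c)\le\frac2\kappa\,e^{-(\rho-\Lambda)(c-M)}=\frac12.$$

By (4.1), $y-\hat\mu(y)\le c$. This proves (2.3).

Finally, if $w_+>0$, then $P_M(\mu>M)>0$. Lemma 4.2 with $x=M$ shows that $P_{M+s}(\mu\le0)\to0$ as $s\to\infty$, so $\tau_+$ is finite. The claim for $\tau_-$ follows from (4.2). □

### 4.3 Noise with Bounded Support

If $\varphi$ vanishes somewhere, its support is an interval $[-b,b]$. Choose the version of $\varphi$ that is continuous on this interval. The posterior exists on an interval $I\supset(-b,b)$, and both theorems hold when $y$ is restricted to $I$.

No step above divides by $\varphi(y)$ for $y\ne0$, so only the endpoints $\pm b$ need attention. For $y\in I$ with $|y|>b$, the posterior is proportional to $\varphi(y-u)\gamma(u)\,du$, whatever the weights. Thus $\hat\mu(y)\ne0$, and $\hat\mu(-y)=-\hat\mu(y)$ whenever both sides exist. The zero set therefore lies in $[-b,b]$, and it is closed in $I$ by (4.3).

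Thresholds inside $(-b,b)$ are handled as before. If $\tau_+=-\tau_-=b$, then $\hat\mu$ is zero on $I\cap[-b,b]$ and odd outside, so it is odd. In the proof of Theorem 2.2, equation (2.4) served only to give $P_x(\mu>0)\ge1/2$ for $x>\tau_+$. This also follows directly from $\hat\mu(x)>0$ and (4.1).

## 5 Discussion

The tools behind Theorem 2.1, likelihood ratio monotonicity and reflection, are those of Johnstone and Silverman (2004) and ZZW. The saving comes from reading $\mathcal S(a)$ as the equation $\hat\mu(0)=0$ and stating Lemma 4.1 for an arbitrary prior. Separate results on the posterior weights and on the sign of the estimator then become unnecessary. An absolute-value condition analogous to (4.4) appears for shifted priors in Proposition 2.1 of Zhang and Bhattacharya (2017). The oddness step is an addition: the 2008 report checks oddness for equal weights, whereas Definition 2.1 asks for it whenever the thresholds are opposite.

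For Theorem 2.2 the method itself is different. The proof of ZZW needs the divergence of $g_+/\varphi$, a bound on $\gamma_+/g_+$ and a bound on $(\log g_+)'$. It then estimates the location of the positive posterior component and the growth of its weight separately, the latter with a case distinction on $w_+$. Lemma 4.2 treats the atom, the negative component and the lower tail of the positive component at once. The normalizing constants cancel in its product, so the marginal density is never estimated or differentiated.

I know of no earlier use of this inequality for bounded shrinkage. The detailed comparisons above are with the 2008 report. The 2010 journal version, Bochkina and Sapatinas (2005), and Zhang and Bhattacharya (2017) are cited for their stated results, and I have not examined their proofs.
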